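# A Statistical–Computational Gap in Kernel Classification and the Optimality of Multi-pass Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods with the hinge loss are usually analyzed under assumptions on the approximation error, the capacity and the label noise. We show that these assumptions separate what is statistically possible from what low-degree methods can compute. Consider Massart noise, an approximation exponent $\alpha$ and a capacity exponent $p$ with $\alpha+p>1$. The best known learning rate is $n^{-\alpha/(\alpha+p)}$. We prove that, up to logarithms, the minimax rate is $n^{-\alpha}$ and multi-pass stochastic gradient descent (SGD) attains the intermediate rate $n^{-\alpha(2-p)/(1+\alpha)}$. Our main result matches the latter rate when $p<5(1-\alpha)/(4-\alpha)$. A learner that improves on it by a polylogarithmic factor solves a testing problem on which all polynomials of degree $n^{c}$ fail. Under the low-degree hypothesis, SGD is therefore rate optimal among polynomial-time learners in this range, and no such learner is minimax optimal for any $\alpha\in(1-p,1)$. The minimax rate and the SGD bound are unconditional and extend to Tsybakov noise.

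**Keywords:** Stochastic gradient descent, learning theory, hinge loss, statistical–computational gap

## 1. Introduction

### 1.1 Background

The support vector machine (SVM) and SGD with the hinge loss are standard kernel methods for classification. Their learning rates are usually stated in terms of three exponents: $\alpha$ for the approximation error, $p$ for the capacity of the hypothesis space, and $\beta$ for the label noise. The benchmark in this setting is the SVM rate of Steinwart and Christmann (2008, Chapter 7). Lei, Hu and Tang (2021) proved that early stopped multi-pass SGD has the same rate, and called it optimal because it matches the benchmark.

Two questions remain. Can any learner do better? Can an efficient learner do better? For least squares, the minimax rate is known and SGD attains it in the corresponding regime (Caponnetto and De Vito, 2007; Lin and Rosasco, 2017). One might expect the same for the hinge loss. The approximation assumption says that the convex surrogate is well specified, and no sparsity or low-rank structure is assumed. Our results indicate that the two questions nevertheless have different answers.

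### 1.2 Main Contributions

The table lists the exponents $r$ of the rates $n^{-r}$ for Massart noise ($\beta=1$) and $1-p<\alpha<1$.

| | Exponent | $\alpha=\frac12,\ p=\frac23$ |
|---|---|---|
| Best known rate for SVM and SGD | $\frac{\alpha}{\alpha+p}$ | $3/7$ |
| New rate for SVM and SGD (Theorem 4) | $\frac{\alpha(2-p)}{1+\alpha}$ | $4/9$ |
| Low-degree barrier (Theorem 6, Corollary 7) | $\max\{\frac{\alpha(2-p)}{1+\alpha},\frac{3\alpha}{4-\alpha}\}$ | $4/9$ |
| Minimax rate (Theorem 2) | $\alpha$ | $1/2$ |

The main contribution is the third row. To our knowledge, it is the first evidence of a statistical–computational gap under the standard assumptions of kernel learning. The hard distributions have Massart noise, and a function in the hypothesis space attains their Bayes hinge risk exactly.

The second and fourth rows locate this barrier. It lies strictly below the minimax exponent, and plain multi-pass SGD reaches it on an open set of parameters.

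**Organization of the paper.** Section 2 states the results and Section 3 compares them with earlier work. Section 4 explains the ideas. Sections 5, 6 and 7 prove the minimax rate, the SGD rate and the computational lower bound. Section 8 concludes.

## 2. Problem Formulation and Main Results

Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent draws from $\rho$, with $n\ge3$. Let $K$ be a kernel with $K(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal W$ and feature map $\Phi$. Write $h_{\mathbf w}(x)=\langle\mathbf w,\Phi(x)\rangle$.

The hinge risk is $\mathcal E(h)=\mathbb E(1-yh(x))_+$, and $\mathcal E_{\mathbf z}$ is its empirical version. We abbreviate $\mathcal E(h_{\mathbf w})$ to $\mathcal E(\mathbf w)$. The classification risk is $\mathcal R(h)=\Pr\{\operatorname{sgn}h(x)\ne y\}$, with $\operatorname{sgn}0=1$. Both population risks are minimized by $h_\rho(x)=\operatorname{sgn}\mathbb E[y|x]$.

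Let $\hat h$ be $h$ clipped to $[-1,1]$. Clipping never increases the hinge loss. With $\gamma(x)=|\mathbb E[y|x]|$,

$$\mathcal R(h)-\mathcal R(h_\rho)=\mathbb E\big[\gamma\,\mathbb I_{\{\operatorname{sgn}h\ne h_\rho\}}\big]\le\mathbb E\big[\gamma|\hat h-h_\rho|\big]=\mathcal E(\hat h)-\mathcal E(h_\rho).\tag{2.1}$$

Multi-pass SGD starts from $\mathbf w_1=0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and computes

$$\mathbf w_{t+1}=\mathbf w_t-\eta_tf'(\mathbf w_t,z_{j_t}),\qquad\bar{\mathbf w}_T=\frac{\sum_{t\le T}\eta_t\mathbf w_t}{\sum_{t\le T}\eta_t}.\tag{2.2}$$

Here $f'(\mathbf w,z)$ is a subgradient of $\mathbf w\mapsto(1-yh_{\mathbf w}(x))_+$.

We use the assumptions of Lei, Hu and Tang (2021), specialized to the hinge loss. Their capacity exponent is $\zeta=2p$. Fix $\alpha,\beta\in(0,1]$, $p\in(0,1)$ and $c_0\ge1$.

**Assumption 1** *For every $\lambda>0$, the minimizer $\mathbf w_\lambda$ of $\mathcal E(\mathbf w)+\lambda\|\mathbf w\|^2$ satisfies $\mathcal E(\mathbf w_\lambda)-\mathcal E(h_\rho)+\lambda\|\mathbf w_\lambda\|^2\le c_0\lambda^\alpha$.*

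**Assumption 2** *Let $\mathcal H_1=\{h_{\mathbf w}:\|\mathbf w\|\le1\}$. For every $\epsilon>0$ and a sample $S$ of any size from $\rho_{\mathcal X}$, the empirical $L^2$ covering numbers satisfy $\mathbb E\log\mathcal N_2(\epsilon,\mathcal H_1,S)\le c_0\epsilon^{-2p}$.*

**Assumption 3** *Every $h:\mathcal X\to[-1,1]$ satisfies $\mathbb E(h-h_\rho)^2\le c_0(\mathcal E(h)-\mathcal E(h_\rho))^\beta$.*

**Remark 1** Assumption 3 is the variance-expectation form of the Tsybakov condition. For $\beta=1$ it is the Massart condition that $\gamma$ is bounded away from zero. Taking $h=(1-u)h_\rho$ gives

$$\mathbb Eu^2\le c_0(\mathbb E[\gamma u])^\beta\quad\text{for all }u:\mathcal X\to[0,1].\tag{2.3}$$

For lower bounds we take the linear kernel on the unit ball of $\ell^2$, into which every kernel above embeds. Let $\mathcal P(\alpha,\beta,p)$ be the class of distributions on this space that satisfy Assumptions 1–3. In lower bounds, $c_0$ is assumed to exceed a constant depending only on $\alpha$ and $p$. The worst-case risk of a possibly randomized learner $\mathcal A$ is

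$$\mathfrak R_n(\mathcal A)=\sup_{\rho\in\mathcal P(\alpha,\beta,p)}\big\{\mathbb E\,\mathcal R(\mathcal A(z_1,\dots,z_n))-\mathcal R(h_\rho)\big\}.$$

Put $\Gamma=(2-\beta)(1-p)+\beta p$ and $\tau=1+\beta(1-p)/\Gamma$. We compare the exponents

$$r_0=\frac{\alpha}{\alpha(2-\beta+\beta p-p)+p},\qquad r_1=\frac{\tau\alpha}{1+\alpha},\qquad r_*=\frac{\alpha}{1+\alpha(1-\beta)}.$$

The known exponent for SVM and SGD is $\min\{r_0,2\alpha/(1+\alpha)\}$.

The reciprocals of $r_0,r_1,r_*$ are affine in $1/\alpha$. Their slopes are $p<1/\tau<1$, because $1<\tau\le2-p$. They all equal $\Gamma/(1-p)$ at

$$\alpha_c=\frac{1-p}{1-p+\beta p}.$$

Hence $r_0<r_1<r_*$ whenever $\alpha>\alpha_c$. For $\beta=1$ we have $\alpha_c=1-p$ and $\tau=2-p$.

Throughout, $\delta\in(0,1)$ and $L=\log(n/\delta)$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta,p,c_0$ and the stepsize constants in Theorem 4.

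### 2.1 Minimax Learning Rates

**Theorem 2** *(a) Every learner satisfies $\mathfrak R_n(\mathcal A)\ge\frac1{16}n^{-\max\{r_0,r_*\}}$.*

*(b) Under Assumptions 1 and 3, the classifier $\tilde h$ defined in Section 5.2 satisfies, with probability at least $1-\delta$,*

$$\mathcal R(\tilde h)-\mathcal R(h_\rho)\le CLn^{-r_*}.$$

**Remark 3** For $\alpha>\alpha_c$ the minimax exponent is thus $r_*$, which does not depend on the capacity. For $\alpha\le\alpha_c$ the classical exponent $r_0$ cannot be improved. The classifier $\tilde h$ uses exhaustive search, and its running time is polynomial only when $\alpha=1$.

### 2.2 Learning Rates of SGD

**Theorem 4** *Let Assumptions 1–3 hold and put $\lambda=n^{-\tau/(1+\alpha)}$. Suppose that $\sum_{t\le T}\eta_t\asymp1/\lambda$ and $\sum_{t\le T}\eta_t^2\le Q$ for a constant $Q$. Then, with probability at least $1-\delta$,*

$$\mathcal E(\hat h_{\bar{\mathbf w}_T})-\mathcal E(h_\rho)\le CL^2n^{-r_1}.$$

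*The same bound holds for the SVM, that is, the minimizer of $\mathcal E_{\mathbf z}(\mathbf w)+\lambda\|\mathbf w\|^2$.*

**Remark 5** For $\eta_t=\eta_1t^{-\vartheta}$ with $\vartheta\in(1/2,1)$, the theorem uses $T\asymp n^{\tau/((1+\alpha)(1-\vartheta))}$ iterations. For $\alpha>\alpha_c$ it improves Corollary 10 of Lei, Hu and Tang (2021) for the hinge loss by a power of $n$. Only the stopping time changes. For example, when $\alpha=\beta=1$ and $p=1/2$, the exponent rises from $2/3$ to $3/4$. By (2.1), the bound also holds for the classification risk.

### 2.3 Computational Lower Bounds

Section 7.1 defines two explicit distributions $\mathbb P_n$ and $\mathbb Q_n$ on a Euclidean space of dimension $O(n^2)$. Both describe $2n$ labelled examples. Under $\mathbb Q_n$ one block of features is pure Gaussian noise. Under $\mathbb P_n$ that block has a hidden non-Gaussian direction.

**Theorem 6** *Let $\beta=1$ and*

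$$1-\alpha<p<\frac{5(1-\alpha)}{4-\alpha}.\tag{2.4}$$

*Then $\kappa:=5-4p-5r_1$ is positive, and the following hold as $n\to\infty$.*

*(a) Uniformly over all polynomials $F$ of degree at most $n^{\kappa/4}$,*

$$|\mathbb E_{\mathbb P_n}F-\mathbb E_{\mathbb Q_n}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q_n}F}.$$

*(b) Any learner with $\mathfrak R_n(\mathcal A)\le n^{-r_1}/\log^7n$ yields a test between $\mathbb P_n$ and $\mathbb Q_n$ whose two error probabilities tend to zero. The test runs the learner once, evaluates its output $n$ times, and uses $O(n^2)$ further operations.*

Theorem 6 is unconditional. A bound such as (a) is the standard evidence that a testing problem is hard (Hopkins, 2018; Kunisky et al., 2019). To pass from polynomials to all algorithms we need the following unproved instance of that principle.

**Low-degree hypothesis** *For parameters satisfying (2.4), no randomized polynomial-time test distinguishes $\mathbb P_n$ from $\mathbb Q_n$ with error probabilities tending to zero.*

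Call a learner *efficient* if training and prediction take time polynomial in $n$ and the input dimension.

**Corollary 7** *Assume the low-degree hypothesis, and let $\beta=1$ and $1-p<\alpha<1$.*

*(a) Under (2.4), multi-pass SGD has the optimal rate among efficient learners, up to logarithmic factors.*

*(b) In all cases, no efficient learner has $\mathfrak R_n(\mathcal A)=O(n^{-r})$ with*

$$r>\max\Big\{\frac{\alpha(2-p)}{1+\alpha},\frac{3\alpha}{4-\alpha}\Big\}.$$

*This maximum is strictly smaller than the minimax exponent $\alpha$.*

**Remark 8** For $\alpha\le1/4$, condition (2.4) covers every $p>1-\alpha$. The gap closes at both ends of the interval $1-p<\alpha<1$. At $\alpha=1-p$ SGD attains the minimax exponent, and at $\alpha=1$ the classifier of Theorem 2 is efficient.

## 3. Discussions

### 3.1 Related Work on Learning Rates

Fast rates for the SVM were developed by Steinwart and Scovel (2007), Wu et al. (2007), Blanchard et al. (2008) and Steinwart and Christmann (2008). Related analyses cover subgradient descent (Lin et al., 2016), multi-pass SGD (Lei, Hu and Tang, 2021) and the Nyström method (Della Vecchia et al., 2024). They localize the excess loss through its variance. Theorem 4 localizes its amplitude as well.

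Exponential rates are possible under further regularity of the distribution (Cabannes and Vigogna, 2023). Theorem 2(a) rules them out under Assumptions 1–3 alone.

The tools behind Theorem 2 are classical: perceptron compression (Novikoff, 1962; Graepel et al., 2005), fast rates for the classification loss (Massart and Nédélec, 2006) and Assouad's lemma. For $\alpha=\beta=1$, part (b) is essentially the known sample complexity of margin halfspaces under Massart noise.

### 3.2 Related Work on Computational Lower Bounds

Computational barriers are known for halfspaces over sparse vectors (Daniely et al., 2013), with Massart noise (Diakonikolas and Kane, 2022), and with a margin and random label noise (Diakonikolas et al., 2023). Efficient learners for margin halfspaces under Massart noise compete with the upper bound on the noise rate rather than with the Bayes risk (Chandrasekaran et al., 2024).

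These works do not assume that the hinge risk is well specified, and convex surrogates can then be inconsistent (Long and Servedio, 2010). Under Assumption 1 the SVM converges at a polynomial rate, and the issue is the exponent. Cesa-Bianchi et al. (2015) give lower bounds for learners with few kernel evaluations. Our learners may read all the features.

The hidden-direction construction comes from Diakonikolas et al. (2017), and moment matching under a Massart constraint from Diakonikolas and Kane (2022). Our hidden direction resembles a planted sparse vector, and the Hermite calculation follows the usual pattern for that problem (Mao and Wein, 2021). The new step is to make such an instance exactly well specified for the hinge loss, at a norm that matches the SGD bound.

### 3.3 Discussions on the Low-degree Hypothesis

The low-degree principle has exceptions (Zadik et al., 2022; Buhai et al., 2025). The relevant one for hidden directions is lattice reduction, which exploits discrete structure given to exponential precision. Section 7.3 shows that, even with additional information revealed, our problem consists of independent observations whose hidden coordinate is spread over intervals of inverse-polynomial length. The known lattice methods do not apply to such data.

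## 4. Complexity Control and Basic Idea

### 4.1 Basic Complexity Control

Both upper bounds count classifiers through the perceptron theorem.

**Lemma 9 (Novikoff, 1962)** *Let finitely many vectors $\Psi_i$ in a Hilbert space satisfy $\|\Psi_i\|\le B$. Suppose that $s_i\langle\mathbf u,\Psi_i\rangle\ge\mu>0$ for signs $s_i$. Then some sum $\mathbf v$ of at most $B^2\|\mathbf u\|^2/\mu^2$ of the vectors $s_i\Psi_i$, with repetitions allowed, satisfies $s_i\langle\mathbf v,\Psi_i\rangle>0$ for all $i$.*

Both lower bounds use the next lemma, proved in Appendix B.

**Lemma 10** *Consider the linear kernel on the unit ball of $\ell^2$. Let $A\ge1$ and $\epsilon\in(0,1]$.*

*(a) Suppose that one vector has squared norm at most $A$ and excess hinge risk at most $A\epsilon$. Suppose that another has squared norm at most $A\epsilon^{1-1/\alpha}$ and excess hinge risk zero. Then Assumption 1 holds with constant $2A$.*

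*(b) Write $x=(x_0,x')$ with $x_0\in\mathbb R$. Suppose that $x'$ lies in a fixed $k$-dimensional subspace and $\mathbb E\|x'\|^2\le Ak^{1-1/p}$. Then Assumption 2 holds with a constant depending only on $A$ and $p$.*

### 4.2 Challenge and Novelty of the Analysis

Write $P$ and $P_n$ for population and sample means. The clipped excess loss is

$$g_{\mathbf w}(z)=yh_\rho(x)\Delta_{\mathbf w}(x),\qquad\Delta_{\mathbf w}=1-h_\rho\hat h_{\mathbf w}\in[0,2],\tag{4.1}$$

and $Pg_{\mathbf w}=\mathbb E[\gamma\Delta_{\mathbf w}]$.

For Theorem 4 we cut $\Delta_{\mathbf w}$ into horizontal layers. Since $h_\rho$ takes only two values, the layer at height $t$ is supported on a halfspace with margin of order $t$. On a ball of radius $R$, such sets have complexity about $R^2/t^2$, whatever the capacity. Assumption 2 is needed only for a thin bottom layer.

The obstacle in Theorem 6 is that a function attaining the Bayes hinge risk must equal $\pm1$ exactly wherever the labels are noisy. This makes the labels correlate with the hidden direction, so ordinary moment matching fails. We overcome it in three steps.

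1. We add a block of features whose dimension exceeds the number $N$ of informative examples. It can correct an offset of size $a$ at a cost of about $a^2N$ in squared norm. To the learner, the offset retains a component of independent Gaussian noise.
2. We let the label noise depend on the offset, so that the first moment in the hidden direction cancels. A finite difference identity makes this cancellation survive whatever the extra features reveal.
3. We place rare noiseless examples beyond the margin. They restore the second moment and incur no hinge loss.

The third moment remains, and it determines the upper limit in (2.4).

## 5. Minimax Analysis

### 5.1 Lower Bound

**Proof of Theorem 2(a)** Put $\epsilon=n^{-\max\{r_0,r_*\}}$, $R^2=\epsilon^{1-1/\alpha}$, $M=\epsilon^\beta$ and $\gamma_0=\epsilon^{1-\beta}/4$. The definitions of $r_0$ and $r_*$ give

$$\min\{R^2,(R^2/M)^p\}=n\epsilon^{2-\beta}\ge1.$$

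Let $d$ be the integer part of this number, and put $s=\sqrt d/R\le1$.

Let $e_0,e_1,\dots$ be the standard basis, and fix $\sigma\in\{\pm1\}^d$. Give $e_0$ mass $1-M$ and label $1$. For $1\le j\le d$, give $se_j$ mass $M/d$ and mean label $\sigma_j\gamma_0$.

Lemma 10(a) applies to the vectors $e_0$ and $e_0+s^{-1}\sum_j\sigma_je_j$. Lemma 10(b) applies because $s^2M=dM/R^2\le d^{1-1/p}$. For Assumption 3, let $u=|h-h_\rho|\le2$. Treating the $d$ noisy points and $e_0$ separately gives

$$\mathbb Eu^2\le2\mathbb Eu\le2\big((2M)^{1-\beta}\gamma_0^{-\beta}+2^{1-\beta}\big)(\mathbb E[\gamma u])^\beta\le12(\mathbb E[\gamma u])^\beta.$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is

$$\frac{nM}d\gamma_0\log\frac{1+\gamma_0}{1-\gamma_0}\le\frac{3nM\gamma_0^2}d\le\frac38.$$

Their total variation distance is therefore below $1/2$. By Assouad's lemma (Tsybakov, 2009), for some $\sigma$ the learner misclassifies at least $d/4$ of the noisy points in expectation. Each costs $\gamma_0M/d$, and the total is at least $\epsilon/16$. ∎

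### 5.2 Upper Bound

Put $\epsilon=n^{-r_*}$, $m=\lfloor n/2\rfloor$ and $k=\lceil4c_0\epsilon^{1-1/\alpha}\rceil\le Cn\epsilon^{2-\beta}$. Let $\mathcal G$ consist of the signs of all sums of at most $k$ functions $\pm K(x_i,\cdot)$ with $i\le m$. There are at most $(2m+1)^k$ such sums. Let $\tilde h\in\mathcal G$ minimize the number of errors on the remaining examples.

**Proof of Theorem 2(b)** We may assume that $n$ is large enough for $m-k\ge n/4$. Let $\mathbf w=\mathbf w_\lambda$ with $\lambda=\epsilon^{1/\alpha}$, and let $G=\{h_\rho h_{\mathbf w}\ge1/2\}$. Assumption 1 gives

$$4\|\mathbf w\|^2\le k,\qquad\mathbb E[\gamma\mathbb I_{G^c}]\le2\mathbb E[\gamma\Delta_{\mathbf w}]\le2c_0\epsilon.$$

By Lemma 9, some $h_0\in\mathcal G$ agrees with $h_\rho$ at every $x_i\in G$ with $i\le m$.

Fix a list of indices and signs. The resulting classifier $h$ is independent of at least $n/4$ of the first $m$ inputs. The probability that $G\cap\{h\ne h_\rho\}$ has mass above $s$ and contains none of these inputs is at most $e^{-sn/4}$. A union bound with $s=CkL/n$ gives, with probability at least $1-\delta/2$,

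$$\mathcal R(h_0)-\mathcal R(h_\rho)\le2c_0\epsilon+CkL/n\le CL\epsilon.$$

Now condition on the first $m$ examples. For $h\in\mathcal G$ let $f_h=\mathbb I_{\{h\ne y\}}-\mathbb I_{\{h_\rho\ne y\}}$. By (2.3), $Pf_h^2\le c_0(Pf_h)^\beta$. Let $P'$ be the mean over the remaining examples. By Bernstein's inequality, a union bound and Young's inequality, with probability at least $1-\delta/2$ every $h\in\mathcal G$ satisfies

$$|(P-P')f_h|\le C\sqrt{(Pf_h)^\beta kL/n}+CkL/n\le\tfrac12Pf_h+CL\epsilon.$$

Since $P'f_{\tilde h}\le P'f_{h_0}$, we obtain $Pf_{\tilde h}\le3Pf_{h_0}+CL\epsilon\le CL\epsilon$. ∎

## 6. Capacity-dependent Analysis

### 6.1 Estimation of Uniform Deviations

We first treat one layer. The proof combines perceptron covers, as in Zhang (2002), with offset symmetrization, as in Liang et al. (2015).

**Lemma 11** *Let $R\ge1$, $t\in(0,2)$ and $\nu\in(0,1]$. Put $f_{\mathbf w}=yh_\rho\min\{(\Delta_{\mathbf w}-t)_+/t,1\}$. With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|\le R$ satisfies*

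$$(P-P_n)f_{\mathbf w}\le\nu\rho_{\mathcal X}(\Delta_{\mathbf w}>t/2)+\frac{CLR^2}{\nu t^2n}.$$

**Proof** All suprema are over $\|\mathbf w\|\le R$. Let

$$Z=n\sup_{\mathbf w}\{(P-P_n)f_{\mathbf w}-\nu\rho_{\mathcal X}(\Delta_{\mathbf w}>t/2)\}.$$

Take $2n$ independent examples $z_{i,e}$, with $i\le n$ and $e=\pm1$, and independent Rademacher signs $\sigma_i$. Jensen's inequality gives $\mathbb E\exp(sZ)\le\mathbb E\exp(sZ')$ for $s>0$, where

$$Z'=\sup_{\mathbf w}\sum_i\big[f_{\mathbf w}(z_{i,\sigma_i})-f_{\mathbf w}(z_{i,-\sigma_i})-\nu\mathbb I_{\{\Delta_{\mathbf w}(x_{i,\sigma_i})>t/2\}}\big].$$

Condition on the $2n$ examples. Put $\Psi(x)=(h_\rho(x)\Phi(x),1)$ and $\mathbf u=(-\mathbf w,1-3t/4)$. Then $\|\Psi\|^2\le2$ and $\|\mathbf u\|^2\le2R^2$. Moreover, $\langle\mathbf u,\Psi\rangle>t/4$ where $\Delta_{\mathbf w}>t$, and $\langle\mathbf u,\Psi\rangle\le-t/4$ where $\Delta_{\mathbf w}\le t/2$.

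Lemma 9 therefore gives a family $\mathcal I$ of at most $(4n+1)^{64R^2/t^2}$ index sets, independent of $\sigma$, such that every $\mathbf w$ has some $I\in\mathcal I$ with

$$\{(i,e):\Delta_{\mathbf w}(x_{i,e})>t\}\subset I\subset\{(i,e):\Delta_{\mathbf w}(x_{i,e})>t/2\}.$$

The function $f_{\mathbf w}$ vanishes outside this $I$. Hence $Z'\le\max_{I\in\mathcal I}F_I$, where

$$F_I=\sup_{\mathbf w}\sum_{(i,e)\in I}e\sigma_if_{\mathbf w}(z_{i,e})-\nu\,\#\{(i,e)\in I:e=\sigma_i\}.$$

Each $f_{\mathbf w}(z)$ is a $1/t$-Lipschitz function of $h_{\mathbf w}(x)$. Applying the contraction inequality separately for $e=1$ and $e=-1$ gives

$$\mathbb E_\sigma F_I\le\frac{2R}t\sqrt{|I|}-\frac{\nu|I|}2\le\frac{4R^2}{\nu t^2}-\frac{\nu|I|}4.$$

At most $|I|$ signs affect $F_I$, each by at most $5$. Lemma A.3(a) with $s=2\nu/25$ yields

$$\mathbb E_\sigma\exp(sF_I)\le\exp\big(s\mathbb E_\sigma F_I+25s^2|I|/8\big)\le\exp(R^2/t^2).$$

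Sum over $\mathcal I$ and apply Markov's inequality. Since $R^2/t^2\ge1/4$, the claim follows. ∎

**Lemma 12** *Let Assumptions 2 and 3 hold, and let $R\ge1$. With probability at least $1-\delta$, every $\mathbf w$ with $\|\mathbf w\|\le R$ satisfies*

$$0\le\mathcal E(\hat h_{\mathbf w})-\mathcal E(h_\rho)\le4\big(\mathcal E_{\mathbf z}(\mathbf w)-\mathcal E_{\mathbf z}(h_\rho)\big)+CLRn^{-\tau/2}.$$

**Proof** Put $N=n^{\beta p/\Gamma}$ and $\epsilon_0=n^{-(1-p)/\Gamma}$. Direct calculation gives

$$\Big(\frac Nn\Big)^{\frac1{2-\beta}}=\Big(\frac{N^p}n\Big)^{\frac1{2-\beta+\beta p}}=\epsilon_0,\qquad n^{-\frac1{2-\beta}}\le\frac{\epsilon_0}{\sqrt N}=n^{-\tau/2}.\tag{6.1}$$

Let $a=R/\sqrt N$, and let $t_k=2^ka$ for those $k\ge0$ with $t_k<2$. Then

$$\Delta_{\mathbf w}=\min\{\Delta_{\mathbf w},a\}+\sum_k\min\{(\Delta_{\mathbf w}-t_k)_+,t_k\}.$$

There are $O(\log n)$ terms. Dividing $\delta$ among them changes $L$ only by a constant factor.

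For the bottom layer, consider the functions $yh_\rho\min\{\Delta_{\mathbf w},a\}/a$. By (2.3) they satisfy the variance condition of Lemma A.1. Their expected log-covering numbers are at most $c_0(R/a)^{2p}\epsilon^{-2p}=c_0N^p\epsilon^{-2p}$. Lemma A.1, (6.1) and $1+p\le2-\beta+\beta p$ show that this layer contributes at most $\frac12Pg_{\mathbf w}+CLa\epsilon_0$ to $(P-P_n)g_{\mathbf w}$.

For layer $k$, put

$$\epsilon_k=\Big(\frac{R^2}{t_k^2n}\Big)^{\frac1{2-\beta}}=4^{-\frac k{2-\beta}}\epsilon_0,\qquad\nu_k=\frac{\epsilon_k^{1-\beta}}{16c_0},\qquad G_k=\{\Delta_{\mathbf w}>t_k/2\}.$$

By (2.3), $\nu_k\rho_{\mathcal X}(G_k)\le(\epsilon_k+\mathbb E[\gamma\mathbb I_{G_k}])/16$. Lemma 11 therefore bounds the contribution of this layer by

$$\tfrac1{16}t_k\mathbb E[\gamma\mathbb I_{G_k}]+CLt_k\epsilon_k.$$

Now $\sum_kt_k\mathbb I_{G_k}\le4\Delta_{\mathbf w}$ and $t_k\epsilon_k=2^{-k\beta/(2-\beta)}a\epsilon_0$. Summing all layers gives

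$$(P-P_n)g_{\mathbf w}\le\tfrac34Pg_{\mathbf w}+CLa\epsilon_0.$$

Finally, $a\epsilon_0=Rn^{-\tau/2}$ and $P_ng_{\mathbf w}\le\mathcal E_{\mathbf z}(\mathbf w)-\mathcal E_{\mathbf z}(h_\rho)$. ∎

### 6.2 Estimation of Norm and Learning Rates

We control the iterates by the induction of Lei, Hu and Tang (2021), with Lemma 12 as the new input.

**Proof of Theorem 4** Put $\epsilon=\lambda^\alpha=n^{-r_1}$, $R_0=\sqrt{\epsilon/\lambda}\ge1$ and $S=\sum_{t\le T}\eta_t$. Then

$$\|\mathbf w_\lambda\|^2\le c_0R_0^2,\qquad R_0n^{-\tau/2}=\epsilon,\qquad S\epsilon\asymp R_0^2.$$

Let $B=C_1LR_0$, where $C_1\ge\sqrt{c_0}$ is chosen below. Convexity and $\|f'\|\le1$ give

$$\|\mathbf w_{t+1}-\mathbf w_\lambda\|^2\le\|\mathbf w_\lambda\|^2+Q+2\sum_{k\le t}\xi_k+2\sum_{k\le t}\eta_k\big(\mathcal E_{\mathbf z}(\mathbf w_\lambda)-\mathcal E_{\mathbf z}(\mathbf w_k)\big),\tag{6.2}$$

where $\xi_k=\eta_k\langle\mathbf w_\lambda-\mathbf w_k,f'(\mathbf w_k,z_{j_k})-\mathbb E_{j_k}f'(\mathbf w_k,z_{j_k})\rangle$.

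With probability at least $1-\delta$, three statements hold together.

- Lemma 12 holds with $R=2B$.
- By Lemma A.2 and (6.1), $\mathcal E_{\mathbf z}(\mathbf w_\lambda)-\mathcal E_{\mathbf z}(h_\rho)\le CL\epsilon$.
- By Lemma A.3(b), $\sum_{k\le t}\xi_k\mathbb I_{\{\|\mathbf w_k-\mathbf w_\lambda\|\le B\}}\le CB\sqrt L$ for all $t\le T$.

The first two imply

$$\mathcal E_{\mathbf z}(\mathbf w_\lambda)-\mathcal E_{\mathbf z}(\mathbf w)\le CL\epsilon B/R_0\quad\text{whenever }\|\mathbf w-\mathbf w_\lambda\|\le B.\tag{6.3}$$

Suppose that $\|\mathbf w_k-\mathbf w_\lambda\|\le B$ for all $k\le t$, which is true for $t=1$. Then (6.2) gives $\|\mathbf w_{t+1}-\mathbf w_\lambda\|^2\le C_2LR_0B$, with $C_2$ independent of $C_1$. Taking $C_1\ge C_2$ closes the induction.

Thus $\|\bar{\mathbf w}_T\|\le2B$. Rearranging (6.2) and using convexity gives

$$\mathcal E_{\mathbf z}(\bar{\mathbf w}_T)-\mathcal E_{\mathbf z}(\mathbf w_\lambda)\le CB^2/S\le CL^2\epsilon.$$

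Lemma 12 now proves the bound for SGD.

Suppose that the SVM solution were at distance more than $B$ from $\mathbf w_\lambda$. Let $\mathbf w$ be the point at distance $B$ on the segment between them. By convexity, its regularized empirical risk is at most that of $\mathbf w_\lambda$. Then (6.3) gives

$$(B-\|\mathbf w_\lambda\|)^2\le\|\mathbf w\|^2\le\|\mathbf w_\lambda\|^2+CLR_0B,$$

which is false for large $C_1$. So the SVM solution has norm at most $2B$. Its empirical risk is at most $\mathcal E_{\mathbf z}(\mathbf w_\lambda)+c_0\epsilon$, and Lemma 12 applies again. ∎

## 7. Computational Analysis

In this section $\beta=1$, condition (2.4) holds, and $n$ is sufficiently large.

### 7.1 Construction of the Distributions

Set

$$\epsilon=n^{-r_1},\quad N=n^p,\quad M=\frac Nn,\quad J=\lceil\log n\rceil,\quad a=\frac{\epsilon}{MJ^2},$$

$$\sigma^2=20J^2a,\qquad d=\lceil aN\rceil,\qquad d'=\lceil64N\rceil.$$

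The left inequality in (2.4) is equivalent to $r_1>1-p$, so $a$ tends to zero polynomially. The right inequality is equivalent to $\kappa>0$. We also have

$$J^4a^2N=\epsilon^{1-1/\alpha},\qquad a^5N=n^\kappa/J^{10}.\tag{7.1}$$

For $k=0,\dots,J$ let $I_k=[10k^2-2,\,10k^2-1)$. Put $\chi_0=1$ and $\chi_k=2(-1)^k\binom{2J}{J+k}/\binom{2J}J$ for $k\ge1$. Then $|\chi_k|\le2$. The difference of order $2J$ annihilates polynomials of degree below $2J$, so

$$\sum_{k=0}^J\chi_k\,q(k^2)=0\quad\text{for every polynomial }q\text{ of degree less than }J.\tag{7.2}$$

Fix $\mathbf v\in\{\pm d^{-1/2}\}^d$ and $\theta\in\mathbb R^{d'}$. A *raw example* $(\psi,y,\mathbf g)\in\mathbb R^{d'}\times\{-1,0,1\}\times\mathbb R^d$ is generated as follows.

1. With probability $M$ the example is *active*. We then draw $\psi\sim\mathcal N(0,I/d')$ and put $s=10J^2\langle\theta,\psi\rangle$. Otherwise $\psi=0$ and $s=0$.

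2. If $s\in I_0$, then $y=1$ with probability $2/3$ and $y=-1$ otherwise. If $s\in I_k$ with $k\ge1$, then $y=1$ with probability $2/3$ and $y=0$ otherwise. For all other $s$, put $y=0$.

3. If $y=0$, draw $U\sim\mathcal N(0,1)$. Otherwise $s\in I_k$ for some $k$. Put $f=-3\chi_k$ if $y=1$, and $f=0$ if $y=-1$. Define
$$\omega=y(s-f),\qquad b=a\omega+\frac{\sigma^2-a^2f^2}{a\omega},\qquad\pi=\frac{a\omega}b.$$
Draw $B\sim\operatorname{Bernoulli}(\pi)$ and put $U=(as-ybB)/\sigma$.

4. Draw an independent $\mathbf g'\sim\mathcal N(0,I_d)$. In the *planted* model, $\mathbf g=U\mathbf v+(I-\mathbf v\mathbf v^\top)\mathbf g'$. In the *null* model, $\mathbf g=\mathbf g'$.

In step 3 we have $|f|\le6$. Also $\omega\in[1,2]$ on $I_0$, and $\omega\in[2,10J^2+5]$ on the other intervals. Hence

$$1\le b\le21J^2,\qquad\frac a{21J^2}\le\pi\le a\omega\le15J^2a.\tag{7.3}$$

Since $b\pi=a\omega$ and $b^2\pi(1-\pi)=\sigma^2-a^2f^2$, for $y\ne0$ we have

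$$\mathbb E[U|s,y]=af/\sigma,\qquad\mathbb E[U^2|s,y]=1.\tag{7.4}$$

Now draw $\mathbf v$ uniformly, draw $\theta\sim\mathcal N(0,4I)$ independently, and generate $2n$ raw examples. Let $\Omega$ be the event that at most $4N$ examples are active and that the Gram matrix $\mathbf G$ of their vectors $\psi_i$ satisfies $\mathbf G\succeq I/4$. This event depends only on the $\psi_i$. Chebyshev's inequality and Lemma A.3(c) give $\Pr(\Omega)\to1$.

We define $\mathbb P_n$ and $\mathbb Q_n$ as the laws of the $2n$ raw examples in the planted and null models, conditioned on $\Omega$.

A raw example is converted into a learning example as follows. If $y\ne0$, $\|\mathbf g\|\le2\sqrt d$ and $\|\psi\|\le2$, output

$$x=\Big(\frac12,\ \frac{\mathbf g}{4\sqrt d},\ \frac\psi4\Big)\quad\text{with label }y.$$

Otherwise output $x=(1/2,0,0)$ with label $1$. In both cases $\|x\|\le1$. Let $\rho_{\theta,\mathbf v}$ be the law of a converted planted example.

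### 7.2 From Learning to Testing

**Lemma 13** *Suppose that $d'\le\|\theta\|^2\le9d'$. Then $\rho=\rho_{\theta,\mathbf v}$ belongs to $\mathcal P(\alpha,1,p)$ and has $\gamma\ge1/5$. The set $\{h_\rho=-1\}$ is noiseless and has mass $m\ge c\epsilon/J^6$.*

**Proof** Put $\Lambda(x)=\sigma\langle\mathbf v,\mathbf g\rangle-as$, with $\Lambda=0$ at $(1/2,0,0)$. On all other inputs, $\Lambda=-ybB$.

Where $\Lambda\ne0$, the label is $-\operatorname{sgn}\Lambda$. Where $\Lambda=0$, the label is $1$ unless $s\in I_0$. In that case the odds in favour of label $1$ are at least $2(1-15J^2a)\ge3/2$. Thus $\gamma\ge1/5$, and Assumption 3 holds with constant $10$. Also $\{h_\rho=-1\}=\{\Lambda>0\}$.

The vector

$$\mathbf w^*=(2,\ -8\sigma\sqrt d\,\mathbf v,\ 80J^2a\,\theta)$$

has $h_{\mathbf w^*}=1-2\Lambda$. This equals $h_\rho=1$ where $\Lambda=0$. Elsewhere $yh_{\mathbf w^*}=y+2b\ge1$. So $\mathbf w^*$ has excess hinge risk zero. By (7.1),

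$$\|\mathbf w^*\|^2\le C(1+J^4a^2N)\le C\epsilon^{1-1/\alpha}.$$

The vector $(2,0,0)$ predicts $1$ everywhere, and its excess hinge risk is $2m\le4Ma\le4\epsilon$. Lemma 10(a) gives Assumption 1.

The last two blocks of $x$ have total dimension at most $67N$ and expected squared norm at most $M=N^{1-1/p}$. Lemma 10(b) gives Assumption 2.

For an active example, $\langle\theta,\psi\rangle$ is a centred Gaussian with variance in $[1,9]$. So $s\in I_0$ with probability at least $c/J^2$. By (7.3), the event $\{y=-1,B=1\}$ has probability at least $cMa/J^4=c\epsilon/J^6$.

It remains to account for the norm restrictions. When $y\ne0$, (7.3) and (7.1) give $|U|\le5J/\sqrt a\le\sqrt d/2$. The restrictions therefore remove probability at most $2\exp(-cd)$, which is negligible. ∎

**Proof of Theorem 6(b)** Convert the $2n$ raw examples. Run the learner on the first $n$ to obtain $h$, and compute on the converted examples

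$$V=\sum_{i>n}y_i\mathbb I_{\{h(x_i)<0\}}.$$

Declare the model planted if $V\le-\log n$. Since $\Pr(\Omega)\to1$, it suffices to analyze the models without conditioning on $\Omega$. The examples are then independent given $(\theta,\mathbf v)$.

In the null model $\Pr\{y=1|x\}\ge2/3$, so $\mathbb E[2^{-y}|x]\le1$. Hence $\mathbb E2^{-V}\le1$, and the error probability is at most $2^{-\log n}$.

In the planted model, Lemma 13 applies with probability $1-o(1)$. The expected excess risk of $h$ is then $o(m)$. By Markov's inequality it is at most $m/2$ with probability $1-o(1)$. Given such $\theta$, $\mathbf v$ and $h$,

$$\mathbb EV=n(\mathcal R(h)-\mathcal R(1))\le-nm/2,\qquad\operatorname{Var}V\le n\rho_{\mathcal X}(h<0)\le n(m+5m/2).$$

Since $r_1<1$, the product $nm$ grows polynomially. Chebyshev's inequality completes the proof. ∎

### 7.3 Estimation of Low-degree Polynomials

Let $H_k$ be the orthonormal Hermite polynomials for $Z\sim\mathcal N(0,1)$. The next lemma holds for every shift $\mu$. This uniformity lets us reveal what the vectors $\psi_i$ say about the offsets.

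**Lemma 14** *Let $t\sim\mathcal N(\mu,1)$ and $s=10J^2t$. Generate $(y,U)$ by steps 2 and 3, and put $m_k=\mathbb E[H_k(U)|y]$. Then*

$$\mathbb Em_1^2\le\frac{12}{\sqrt{J!}},\qquad m_2=0,\qquad|m_k|\le16J^2a\Big(\frac{10J}{\sqrt a}\Big)^k\quad(k\ge3).$$

**Proof** When $y=0$, all $m_k$ with $k\ge1$ vanish. Equation (7.4) gives $m_2=0$, and it gives $m_1=0$ when $y=-1$. Since $|f|\le6$ and $a\le\sigma$,

$$\mathbb Em_1^2\le6\big|\mathbb E[f\,\mathbb I_{\{y=1\}}]\big|=12\Big|\int_{I_0/(10J^2)}\sum_{k=0}^J\chi_k\,\varphi\big(u-\mu+k^2/J^2\big)\,du\Big|,$$

where $\varphi$ is the standard normal density.

Fourier inversion gives $\|\varphi^{(J)}\|_\infty\le\mathbb E|Z|^J\le\sqrt{J!}$. Expand $\varphi$ around $u-\mu$ to degree $J-1$. The polynomial part cancels by (7.2), and each remainder is at most $1/\sqrt{J!}$. The interval of integration has length $1/(10J^2)$, and $\sum_k|\chi_k|\le2J+1$. This proves the first bound.

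The identity $\sqrt{k!}\,H_k(u)=\mathbb E(u+\mathrm iZ)^k$ gives $|H_k(u)|\le2^k\max\{1,|u|\}^k$. If $B=0$, then $|U|\le3J\sqrt a\le1$. If $B=1$, then $|U|\le5J/\sqrt a$. By (7.3),

$$|m_k|\le2^k\big(1+15J^2a(5J/\sqrt a)^k\big),$$

which implies the last bound. ∎

**Proof of Theorem 6(a)** Let $D=n^{\kappa/4}$. We prove the bound for every $F\in L^2(\mathbb Q_n)$ that has degree at most $D$ in the vectors $\mathbf g_i$. Its dependence on the $\psi_i$ and $y_i$ may be arbitrary.

*Decoupling the examples.* Condition on the $\psi_i$, within $\Omega$. The data depend on $\theta$ only through the numbers $t_i=\langle\theta,\psi_i\rangle$ for active $i$. These have joint law $\mathcal N(0,4\mathbf G)$. Since $4\mathbf G\succeq I$, in both models we may generate them as

$$t=\mu+\xi,\qquad\mu\sim\mathcal N(0,4\mathbf G-I),\qquad\xi\sim\mathcal N(0,I),$$

with $\mu$ and $\xi$ independent.

Condition on $\mu$ as well. The pairs $(y_i,U_i)$ are now independent of each other and of $\mathbf v$, and each active pair is as in Lemma 14. Write $m_{i,k}=\mathbb E[H_k(U_i)|y_i]$ under this conditional law. For inactive $i$, these coefficients vanish when $k\ge1$.

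*Hermite expansion.* For a multi-index $j\in\mathbb N_0^d$, let $H_j$ be the product Hermite polynomial. In the planted model,

$$\mathbb E\big[\exp(\langle\mathbf u,\mathbf g\rangle-\|\mathbf u\|^2/2)\,\big|\,U,\mathbf v\big]=\exp\big(U\langle\mathbf u,\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle^2/2\big).$$

Comparing coefficients in $\mathbf u$ gives

$$\mathbb E[H_j(\mathbf g)|U,\mathbf v]=H_{|j|}(U)\sqrt{|j|!/j!}\;\mathbf v^j.$$

For $\mathbf j=(j_1,\dots,j_{2n})$, let $\ell_{\mathbf j}$ be the planted expectation of $\prod_iH_{j_i}(\mathbf g_i)$ given $(\psi,\mu,y)$. Let $\mathbf v'$ be an independent copy of $\mathbf v$. The multinomial theorem gives

$$\sum_{|\mathbf j|\le D}\ell_{\mathbf j}^2=\sum_{k_1+\dots+k_{2n}\le D}\mathbb E\big[\langle\mathbf v,\mathbf v'\rangle^{k_1+\dots+k_{2n}}\big]\prod_im_{i,k_i}^2.$$

Khintchine's inequality gives $0\le\mathbb E\langle\mathbf v,\mathbf v'\rangle^k\le(D/d)^{k/2}$ for $k\le D$. Therefore

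$$\sum_{|\mathbf j|\le D}\ell_{\mathbf j}^2\le\prod_i\Big(1+\sum_{1\le k\le D}(D/d)^{k/2}m_{i,k}^2\Big).\tag{7.5}$$

*Summation.* Put $q=100J^2a^{-1}\sqrt{D/d}$. By (7.1), $q\le100J^2\sqrt{D/(a^3N)}\to0$. Average (7.5) over the independent labels and apply Lemma 14. At most $4N$ factors differ from one, so

$$\log\mathbb E\sum_{|\mathbf j|\le D}\ell_{\mathbf j}^2\le CN\Big(\frac1{\sqrt{J!}}+J^4a^2q^3\Big)\le\frac{CN}{\sqrt{J!}}+CJ^{10}\sqrt{\frac{D^3}{a^5N}}=o(1).$$

The last step uses (7.1) and the fact that $J!$ grows faster than any power of $n$. The bound is uniform in $(\psi,\mu)$. Since $\ell_{\mathbf 0}=1$, we obtain $\mathbb E\sum_{0<|\mathbf j|\le D}\ell_{\mathbf j}^2=o(1)$.

Finally, expand $F=\sum_{|\mathbf j|\le D}F_{\mathbf j}(\psi,y)\prod_iH_{j_i}(\mathbf g_i)$. The law of $(\psi,\mu,y)$ is the same in both models. Under $\mathbb Q_n$, the $\mathbf g_i$ are standard Gaussian vectors independent of it. Thus

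$$\mathbb E_{\mathbb P_n}F-\mathbb E_{\mathbb Q_n}F=\mathbb E\sum_{0<|\mathbf j|\le D}F_{\mathbf j}\ell_{\mathbf j},\qquad\mathbb E\sum_{0<|\mathbf j|\le D}F_{\mathbf j}^2\le\operatorname{Var}_{\mathbb Q_n}F.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Corollary 7** Theorem 4 with $\delta=1/n$ gives worst-case risk $O(n^{-r_1}\log^2n)$ for SGD, which is efficient by Remark 5. Theorem 6(b) and the hypothesis exclude risk $n^{-r_1}/\log^7n$ for efficient learners. This proves (a), and it proves (b) under (2.4).

Otherwise $p\ge p_\alpha:=5(1-\alpha)/(4-\alpha)$. For every $p'\in(1-\alpha,p_\alpha)$ we have $\mathcal P(\alpha,1,p')\subset\mathcal P(\alpha,1,p)$. So no exponent above $\alpha(2-p')/(1+\alpha)$ is efficiently attainable. This tends to $3\alpha/(4-\alpha)$ as $p'\uparrow p_\alpha$. Both terms in the maximum are below $\alpha$ when $1-p<\alpha<1$. ∎

## 8. Conclusions

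For the hinge loss and $\alpha>\alpha_c$, the classical learning rate is neither minimax optimal nor tight for multi-pass SGD. We determined the minimax exponent, improved the rate of SGD, and proved a low-degree barrier that matches the new rate under Massart noise and (2.4).

The conclusion about all polynomial-time learners remains conditional on the low-degree hypothesis. Two cases also remain open. For $\alpha<1$ and $p>5(1-\alpha)/(4-\alpha)$, we do not know whether an efficient learner attains the exponent $3\alpha/(4-\alpha)$. For $\beta<1$, we have no computational lower bound matching Theorem 4.

## Appendix A. Concentration Inequalities

The first lemma follows from Wu et al. (2007), as stated in Lemma 24 of Lei, Hu and Tang (2021), by Young's inequality.

**Lemma A.1** *Let every $f\in\mathcal F$ satisfy $|f|\le1$ and $Pf^2\le c_0(Pf)^\beta$. Suppose that $\mathbb E\log\mathcal N_2(\epsilon,\mathcal F,S)\le A\epsilon^{-2p}$ for all $\epsilon>0$, where $A\ge1$ and $S$ is the sample. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

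$$(P-P_n)f\le\tfrac12Pf+C(A/n)^{\frac1{2-\beta+\beta p}}+C(A/n)^{\frac1{1+p}}+CLn^{-\frac1{2-\beta}}.$$

The second is Lemma 26 of Lei, Hu and Tang (2021), applied to the hinge loss.

**Lemma A.2** *Under Assumption 3, for each $\lambda>0$, with probability at least $1-\delta$,*

$$\mathcal E_{\mathbf z}(\mathbf w_\lambda)-\mathcal E_{\mathbf z}(h_\rho)\le\tfrac32\big(\mathcal E(\mathbf w_\lambda)-\mathcal E(h_\rho)\big)+CL\Big(n^{-\frac1{2-\beta}}+\frac{\|\mathbf w_\lambda\|+1}n\Big).$$

The last collects standard inequalities (Boucheron et al., 2013; Davidson and Szarek, 2001).

**Lemma A.3** *(a) If a function $F$ of independent variables has bounded differences $b_i$, then $\mathbb E\exp(s(F-\mathbb EF))\le\exp(s^2\sum_ib_i^2/8)$.*

*(b) If martingale differences satisfy $|\xi_k|\le b_k$, then $\max_t\sum_{k\le t}\xi_k\le(2\sum_kb_k^2\log(1/\delta))^{1/2}$ with probability at least $1-\delta$.*

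*(c) For $k\le m$, the smallest singular value of an $m\times k$ standard Gaussian matrix is at least $\sqrt m-\sqrt k-t$ with probability at least $1-\exp(-t^2/2)$.*

## Appendix B. Proof of Lemma 10

For (a), there are three ranges of $\lambda$.

- If $\lambda\le\epsilon^{1/\alpha}$, the second vector has regularized excess risk at most $A\lambda\epsilon^{1-1/\alpha}\le A\lambda^\alpha$.
- If $\epsilon^{1/\alpha}\le\lambda\le1$, the first vector gives at most $A\epsilon+A\lambda\le2A\lambda^\alpha$.
- If $\lambda\ge1$, the zero vector gives at most $1$.

For (b), let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbb E[x\otimes x]$. We have $\mu_1\le1$. Interlacing and the trace bound give $\mu_{j+1}\le Ak^{1-1/p}/j\le Aj^{-1/p}$ for $1\le j\le k$. The remaining eigenvalues vanish.

In the empirical norm, $\mathcal H_1$ is an ellipsoid with semi-axes $\sqrt{\hat\mu_j}$, where $\hat\mu_j$ are the eigenvalues of the empirical version $\hat\Sigma$ of $\Sigma$. Discard the axes of length at most $\epsilon/2$. A volume comparison covers the rest at radius $\epsilon/2$ with at most $\prod_j6\sqrt{\hat\mu_j}/\epsilon$ balls, where the product runs over the retained axes. Since $3\sqrt u\le(1+u)^2$ for $u\ge1$,

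$$\log\mathcal N_2(\epsilon,\mathcal H_1,S)\le2\log\det(I+4\hat\Sigma/\epsilon^2).$$

By concavity of $\log\det$, for $\epsilon\le1$ the expectation is at most

$$2\log(1+4/\epsilon^2)+2\int_0^\infty\log\big(1+4A\epsilon^{-2}u^{-1/p}\big)\,du\le C_pA^p\epsilon^{-2p}.$$

For $\epsilon\ge1$ the covering number is one. ∎

## References

G. Blanchard, O. Bousquet and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36(2):489–531, 2008.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. In *AISTATS*, 2023.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

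N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NeurIPS*, 2013.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Della Vecchia, E. De Vito, J. Mourtada and L. Rosasco. The Nyström method for convex loss functions. *JMLR*, 25, 2024.

I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*, 2023.

I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

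I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

T. Graepel, R. Herbrich and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Y. Lei, T. Hu and K. Tang. Generalization performance of multi-pass stochastic gradient descent with convex loss functions. *JMLR*, 22:1–41, 2021.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

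J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *JMLR*, 18, 2017.

J. Lin, L. Rosasco and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *JMLR*, 17(77):1–38, 2016.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2):575–607, 2007.

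A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Q. Wu, Y. Ying and D.-X. Zhou. Multi-kernel regularized classifiers. *Journal of Complexity*, 23(1):108–134, 2007.

I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. In *COLT*, 2022.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2:527–550, 2002.
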